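# Uniform Stationarity Certificates for Random Sign Embeddings at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate gradient can certify a binary model only if it is large whenever the model is wrong. For a Gaussian sign embedding of width $N$ in dimension $p$, the recovery theorem of AngularQ shows that a vanishing surrogate identifies a planted code. It requires order $N/\log N$ effective samples and a student chosen independently of the embedding. We strengthen it in two ways. First, under identical hypotheses, $5+\log_2(1/\beta)$ effective samples give confidence $1-\beta$ at every width, which is optimal up to an additive constant. Second, for spherical inputs and regular losses, we prove a certificate that holds simultaneously for all students within $60^\circ$ of the teacher, and therefore also for trained ones. With $O(\min\{N,p\}+\log\log N)$ samples, a student with $m$ wrong bits has surrogate norm of exact order $(N+p)\sqrt{m(m+p)}/(pN^2)$. This sample size is optimal for polynomially wide embeddings. Some restriction on the student is necessary, because there are stationary points at which every bit is wrong.

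## 1 Introduction

The loss of a binary layer is piecewise constant, so training follows a substitute for its gradient. A small value of that substitute does not in itself say anything about the learned code. We ask *when the size of the surrogate at a trained weight reveals how many of its bits are wrong.*

The closest result belongs to the AngularQ framework (Anonymous, 2026), cited below as [AQ]. Consider $n$ unit inputs whose Gram matrix has norm at most $\alpha$. Theorem 2.2 of [AQ] shows that, with probability $1-\beta$, stationarity implies recovery of the teacher's code if

$$n\ge C\alpha\left(\frac{N}{\log(eN)}+\log\frac{2N}{\beta}\right).\tag{1}$$

The student must be fixed before the embedding is drawn, which excludes the output of training. Since $n/\alpha\le p$, condition (1) also forces $N=O(p\log p)$. The extension to small gradients [AQ, Theorem 10.1] needs $N<p-1$, whereas the experiments in that paper use $N\in\{p,2p,3p\}$. Other related work is discussed in Appendix 4.

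**Our Results.** For a fixed student, Theorem 2.1 replaces (1) by $n\ge\alpha(5+\log_2(1/\beta))$ with no additional assumption. Our main result, Theorem 2.2, treats all students in a spherical cap at once, under a model for the inputs and a regularity condition on the loss. It determines the surrogate norm up to constants, for every ratio $N/p$ and down to a single wrong bit.

**Scope and Organization.** Section 2 states the certificates and Section 3 describes their limits. The proofs are in Section 5. Our results concern the meaning of a small surrogate, and we do not prove convergence of a training algorithm.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ for sub-Gaussian and sub-exponential norms. The matrix $Y_T$ consists of the rows of $Y$ indexed by $T$. For unit $w$, let $\Pi_w^\perp=I-ww^\top$. We put $\kappa=\sqrt{2/\pi}$ and $\operatorname{sign}(0)=1$.

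## 2 Stationarity Certificates for Random Sign Embeddings

We use the teacher–student model of [AQ]. Let $G\in\mathbb R^{N\times p}$, with $N,p\ge2$, have independent standard Gaussian rows $g_j^\top$. The code of $w\in\mathbb S^{p-1}$ is $q(w)=\mathtt{sign}(Gw)$. Given unit inputs $X=[x_1,\dots,x_n]$ and a fixed teacher $w^\star\in\mathbb S^{p-1}$, the scores are

$$z_i(w)=\frac1N q(w)^\top q(x_i),\qquad z_i^\star=z_i(w^\star).$$

For a fixed observation map $f$ and loss $\ell$, put $\varphi(s,t)=\partial_s\ell(f(s),f(t))$. The unified sampled gradient is

$$\widehat\nabla\mathcal L(w)=\frac{\kappa}{nN}\sum_{i=1}^n\frac{\varphi(z_i(w),z_i^\star)}{\sqrt{1-(w^\top x_i)^2}}\;\Pi_w^\perp G^\top q(x_i).\tag{2}$$

A student is *stationary* if (2) vanishes. Its number of wrong bits is

$$m(w)=\#\{j:q_j(w)\ne q_j(w^\star)\}.$$

### 2.1 A Sharp Certificate for a Fixed Student

The first result uses only the sign condition of [AQ].

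**Assumption 2.1.** *For $s,t\in[-1,1]$, we have $\varphi(t,t)=0$, and $(s-t)\varphi(s,t)>0$ when $s\ne t$.*

**Theorem 2.1** (Width-Free Recovery)**.** *Suppose Assumption 2.1 holds. Fix $w,w^\star,x_1,\dots,x_n$ independently of $G$, with $|w^\top x_i|<1$ for all $i$, and let $\alpha\ge\lambda_{\max}(X^\top X)$. Then*

$$\mathbb P\big(\widehat\nabla\mathcal L(w)=0\ \text{ and }\ q(w)\ne q(w^\star)\big)\le 2^{\,5-n/\alpha}.$$

*Conversely, let $N\ge2$, let $\alpha$ be an integer dividing $n$, and let $p\ge n/\alpha+2$. There is an instance for which this probability is at least $2^{-3-n/\alpha}$.*

*Proof.* See Section 5.2. □

The worst-case sample complexity is therefore $\alpha(\log_2(1/\beta)+O(1))$. The term $N/\log N$ in (1) pays for a union bound over all code discrepancies, although a fixed student has only one. Our proof isolates two wrong bits and controls their dependence on the embedding directly.

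### 2.2 A Uniform Certificate for Trained Students

A quantitative statement needs a scale for the loss derivative.

**Assumption 2.2.** *We have $\varphi(s,t)=d(s,t)(s-t)$, where $d$ is bounded on $[-1,1]^2$, is continuous at the origin, and satisfies $d_0:=d(0,0)>0$.*

This covers the squared loss with any $C^2$ map $f$ satisfying $f'(0)\neq0$, as well as cross-entropy with a logistic map. Formula (2) is singular at $w=\pm x_i$, so we work on

$$\mathcal W_\varepsilon=\{w\in\mathbb S^{p-1}:\ |w^\top x_i|\le1-\varepsilon\ \text{ for all } i\}.$$

**Theorem 2.2** (Uniform Two-Sided Certificate)**.** *Suppose Assumption 2.2 holds and fix $\varepsilon\in(0,1/2]$. There is a constant $C$, depending only on $\varepsilon$ and $\varphi$, with the following property. Let $x_1,\dots,x_n$ be i.i.d. uniform on $\mathbb S^{p-1}$ and independent of $G$. Put $k=\min\{N,p\}$ and assume*

$$n\ge C\big(k+\log\log(eN)\big).$$

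*With probability at least $1-Ce^{-k/C}$, every $w\in\mathcal W_\varepsilon$ with $w^\top w^\star\ge1/2$ satisfies, with $m=m(w)$,*

$$\frac1C\,\frac{N+p}{pN^2}\sqrt{m(m+p)}\ \le\ \|\widehat\nabla\mathcal L(w)\|\ \le\ C\,\frac{N+p}{pN^2}\sqrt{m(m+p)}.\tag{3}$$

*If $N\ge Cp$, the same conclusion holds for every $w\in\mathcal W_\varepsilon$ with $w^\top w^\star\ge-1+\varepsilon$.*

*Proof.* See Section 5.3. □

In particular, any such student, however it was obtained, has exactly the teacher's code as soon as

$$\|\widehat\nabla\mathcal L(w)\|<\frac{N+p}{CN^2\sqrt p}.$$

For comparison, the lower bound in [AQ, Theorem 10.1] is at most of order $\sqrt{mp}/(nN^3)$. Where both results apply, (3) improves it by a factor of order at least $nN$.

In the $60^\circ$ cap, membership in $\mathcal W_\varepsilon$ is automatic for small $\varepsilon$ unless $n$ is exponential in $p$. With probability at least $1-2ne^{-p/200}$, all $|x_i^\top w^\star|$ are at most $0.1$. Then $|w^\top x_i|\le0.1+\sqrt3/2<0.98$ throughout the cap.

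**Where the Cap Comes From.** Let $v(w)$ be the signed sum of the normalized rows at which the two codes disagree. Before the projection $\Pi_w^\perp$ is applied, the surrogate is close to a multiple of $Mv(w)$, where

$$M=\frac2\pi\,\frac{G^\top G}{p}+\Big(1-\frac2\pi\Big)I.\tag{4}$$

We always have $v^\top w\ge0\ge v^\top w^\star$. These signs prevent a nonzero $Mv$ from being parallel to $w$ when $w^\top M^{-1}w^\star>0$. The Marchenko–Pastur law shows that $M^{-1}$ turns $w^\star$ by less than $30^\circ$ at every aspect ratio, which leaves $60^\circ$ for the student.

## 3 Limits and Discussion

**Necessary Sample Size.** A uniform certificate needs more data than a certificate for one student.

**Proposition 3.1** (Sample Lower Bound)**.** *Take the inputs as in Theorem 2.2, let $\varepsilon\le1/2$, and suppose $\varphi(t,t)=0$ for all $t$. Let $\mathcal E$ be the event that every stationary $w\in\mathcal W_\varepsilon$ with $w^\top w^\star\ge1/2$ has $m(w)=0$. Then*

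$$\mathbb P(\mathcal E)\le2ne^{-p/8}+\Big[5^p(N+1)^n(\pi p/N)^{p-1}\Big]^{1/2}.$$

*Proof.* See Section 5.4. □

Fix $\gamma>0$ and $c<\gamma/(1+\gamma)$. If $N\ge p^{1+\gamma}$ and $n\le cp$, the bound tends to zero as $p\to\infty$. The sample size in Theorem 2.2 is thus optimal up to a constant factor for $p^{1+\gamma}\le N\le\exp(e^p)$.

**Spurious Stationary Points.** The certificate cannot hold on the whole sphere at every width.

**Proposition 3.2** (Failure of Global Uniformity)**.** *Fix $N\ge2$ and a loss satisfying Assumption 2.1. Take the inputs as in Theorem 2.2, and let $p,n\to\infty$ with $\log n=o(p)$. With probability tending to one, there is a stationary $w\in\mathcal W_{1/2}$ with $m(w)=N$ and $|w^\top w^\star|=o(1)$.*

*Proof.* See Section 5.5. □

For $n=p$, condition (1) holds with probability tending to one. The independence hypothesis in [AQ, Theorem 2.2] therefore cannot simply be deleted. The proposition also shows that no negative number can replace the threshold $1/2$ in Theorem 2.2 for all widths.

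**Concluding Remarks.** Theorem 2.1 settles the worst-case fixed-student problem up to an additive constant in $n/\alpha$. Theorem 2.2 gives a uniform and quantitative conclusion, but it uses spherical inputs and Assumption 2.2, and its constants are not optimized. We have not determined the best threshold in $[0,1/2]$, the optimal uniform sample size when $N\le p^{1+o(1)}$, or whether the $\log\log N$ term is needed.

# Appendix

## 4 An Overview of Recovery Through Sign Quantizers

**Random Sign Embeddings.** Aghasi et al. (2025) construct binary networks from the Grothendieck identity. The surrogate (2) and the recovery question are due to [AQ], whose $N/\log N$ count parallels the coin-weighing argument of Erdős and Rényi (1963). We borrow two ideas from [AQ]: the finite-range reduction at the start of Section 5.2, and the use of Gaussian Hölder to decouple correlated signs.

**Straight-Through Estimators.** Yin et al. (2019) analyze population surrogate gradients in a teacher–student model. For a two-layer binary network with Gaussian inputs in dimension $p$, Jeong et al. (2025) prove recovery from $O(p^2)$ samples for averaged iterates and from $O(p^4)$ samples for the iterates themselves. Eamaz (2026) shows that quantized weights which come to rest certify optimality of the last layer. These works concern other models and backward rules, and they address training dynamics, which we do not.

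**One-Bit Sensing and Halfspaces.** Approximating a surrogate uniformly by a linear map follows the restricted approximate invertibility approach of Friedlander et al. (2020) and Matsumoto and Mazumdar (2022). Those estimates carry an additive error and do not resolve individual sign mismatches. Lemma 5.1 fixes the teacher and obtains a multiplicative estimate at all scales. The case $m=0$ of its first step is the logarithm-free bound for consistent halfspaces of Long (2003) and Balcan and Long (2013). The form of (4) is the familiar linearization of an inner-product kernel matrix (El Karoui, 2010), which we need here at unrestricted aspect ratios.

## 5 Technical Proofs

### 5.1 Auxiliary Results

The letters $c,C$ denote positive constants that may change between occurrences. We use the following published results.

**(T1) Gaussian Hölder** (Chen et al., 2015, Theorem 1(i)). Let $(Y_1,\dots,Y_n)$ be centered jointly Gaussian blocks with covariance $\Sigma\preceq\operatorname{diag}(p_1\Sigma_{11},\dots,p_n\Sigma_{nn})$. For nonnegative measurable $f_i$,

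$$\mathbb E\prod_i f_i(Y_i)\le\prod_i\big(\mathbb Ef_i(Y_i)^{p_i}\big)^{1/p_i}.$$

**(T2) Random matrices** (Vershynin, 2012, Section 5.4.1 and Corollary 5.35). Suppose an $l\times l'$ matrix $Y$ has i.i.d. rows of bounded sub-Gaussian norm. Then $\|Y\|^2\le C(l+l'+\tau)$ with probability at least $1-2e^{-\tau}$. If $Y$ is standard Gaussian and $l\ge l'$, its singular values are within $\sqrt{l'}+\tau$ of $\sqrt l$ with probability at least $1-2e^{-\tau^2/2}$.

**(T3) Concentration** (Ledoux, 2001, Chapter 5). Consider a standard Gaussian vector, or any number of independent vectors uniform on the sphere of radius $\sqrt p$ in $\mathbb R^{p-1}$, with $p\ge4$. A function of these variables that is $1$-Lipschitz for the Euclidean norm deviates from its mean by more than $\tau$ with probability at most $2e^{-c\tau^2}$.

**(T4) VC classes.** Consider a class of sets of VC dimension at most $p$. Its empirical frequencies on $J$ i.i.d. points are uniformly within $C\sqrt{p/J}+\tau$ of their means, with probability at least $1-e^{-2J\tau^2}$ (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality). On a ground set of size $J$, a subfamily whose pairwise symmetric differences have size at least $s$ has at most $e(p+1)(2eJ/s)^p$ members (Haussler, 1995).

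**(T5) Quadratic processes** (Dirksen, 2015, Theorem 5.5, with Dudley's bound). Let $P_n$ be the empirical measure of $n$ i.i.d. draws from $P$. For a function class $\mathcal F$ with covering numbers $\mathcal N$, put

$$\sigma=\sup_{F\in\mathcal F}\|F\|_{\psi_2},\qquad \gamma=\int_0^\infty\sqrt{\log\mathcal N(\mathcal F,\psi_2,\delta)}\,d\delta.$$

For $\tau\ge1$, with probability at least $1-e^{-\tau}$,

$$\sup_{F\in\mathcal F}|P_nF^2-PF^2|\le C\left(\frac{\gamma^2}n+\frac{\sigma\gamma}{\sqrt n}+\sigma^2\sqrt{\frac\tau n}+\sigma^2\frac\tau n\right).$$

**(T6) Gaussian $\ell_1$ embedding** (Plan and Vershynin, 2014, Lemma 2.1). With probability at least $1-2e^{-N\tau^2/2}$, every unit $x$ satisfies $\big|N^{-1}\|Gx\|_1-\kappa\big|\le4\sqrt{p/N}+\tau$.

Throughout, $a(w)=(q(w)-q(w^\star))/2\in\{-1,0,1\}^N$. Its support $T(w)$ has size $m(w)$.

### 5.2 Proof of Theorem 2.1

**Reduction to Equal Scores.** The surrogate is a positive multiple of $\Pi_w^\perp G^\top b$, where

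$$b=\sum_i\frac{\varphi(z_i(w),z_i^\star)}{\sqrt{1-(w^\top x_i)^2}}\,q(x_i).$$

As $G$ varies, $b$ ranges over a finite deterministic set. Each fixed nonzero vector is annihilated by $\Pi_w^\perp G^\top$ with probability zero. Almost surely, stationarity therefore implies $b=0$. In that case

$$0=a(w)^\top b=\frac N2\sum_i\frac{(z_i(w)-z_i^\star)\,\varphi(z_i(w),z_i^\star)}{\sqrt{1-(w^\top x_i)^2}},$$

and Assumption 2.1 gives

$$a(w)^\top q(x_i)=0\quad\text{for all }i.\tag{5}$$

**Two Wrong Bits.** Let $V$ be a two-dimensional subspace containing $w$ and $w^\star$. Write $g_j=g_j'+g_j''$ with $g_j'\in V$ and $g_j''\perp V$. The directions of the $g_j'$ determine $a=a(w)$, and we condition on these directions. The variables $\|g_j'\|^2$ remain independent $\chi^2_2$, and the $g_j''$ are independent of them.

If $m(w)=0$ there is no failure, and if $m(w)=1$ then (5) is impossible. Otherwise, relabel so that $a_1,a_2\ne0$, and condition also on $g_1',g_2',g_3,\dots,g_N$. Now (5) is the intersection of the events

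$$\mathcal B_i=\{a_1\operatorname{sign}(g_1^\top x_i)+a_2\operatorname{sign}(g_2^\top x_i)=c_i\},$$

where the $c_i$ are fixed integers.

Let $r_i$ be the squared norm of the projection of $x_i$ onto $V$. Then $\sum_ir_i\le2\alpha$. Discard the events with $r_i=1$. For each remaining $i$, the two signs are independent, and their means satisfy

$$|\mu_{ij}|\le\frac{\kappa\,|x_i^\top g_j'|}{\sqrt{1-r_i}},\qquad j=1,2.$$

The mass function of a sign with mean $\mu$ has Euclidean norm $\sqrt{(1+\mu^2)/2}$. By Cauchy–Schwarz,

$$\mathbb P(\mathcal B_i)\le\tfrac12\sqrt{(1+\mu_{i1}^2)(1+\mu_{i2}^2)}\le\tfrac12e^{(\mu_{i1}^2+\mu_{i2}^2)/2}.$$

The event $\mathcal B_i$ depends on the block $(x_i^\top g_1'',x_i^\top g_2'')$, whose covariance is $(1-r_i)I_2$. The joint covariance of the blocks is at most $\alpha I$. Applying (T1) with $p_i=\alpha/(1-r_i)$ bounds the conditional probability of (5) by

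$$2^{-\sum_i(1-r_i)/\alpha}\exp\Big(\frac{\kappa^2}{2\alpha}\sum_{j=1}^2\|X^\top g_j'\|^2\Big)\le4\cdot2^{-n/\alpha}\exp\Big(\frac{\kappa^2}2\sum_{j=1}^2\|g_j'\|^2\Big).$$

Since $\mathbb Ee^{\kappa^2\chi_2^2/2}=(1-\kappa^2)^{-1}$ and $4(1-2/\pi)^{-2}<32$, the upper bound follows.

**Sharpness.** Place $w$ at angle $2\pi/N$ from $w^\star$. As inputs, take $n/\alpha$ orthonormal vectors in $V^\perp$, each repeated $\alpha$ times. Then $\lambda_{\max}(X^\top X)=\alpha$, and $m(w)$ is binomial with parameters $N$ and $2/N$. Hence

$$\mathbb P(m(w)=2)=2(1-1/N)(1-2/N)^{N-2}\ge e^{-2}>2^{-3}.$$

On this event, the two wrong bits cancel independently with probability $1/2$ at each distinct input. Thus (5), which implies stationarity, has conditional probability $2^{-n/\alpha}$. □

### 5.3 Proof of Theorem 2.2

We say that an event holds *with high probability* if it fails with probability at most $C'e^{-k/C'}$. Here $C'$ may depend on $\varepsilon$, $\varphi$ and the fixed accuracy parameters introduced below. By enlarging $C'$, we may assume that $k$ exceeds any constant depending on these quantities.

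Let $\bar G$ have rows $\bar g_j=\sqrt p\,g_j/\|g_j\|$, and define

$$A=1+N/p,\qquad h(w)=\sqrt{m(w)(m(w)+p)},\qquad v(w)=\bar G^\top a(w).$$

We often omit the argument $w$. By (T2), with high probability,

$$\|G\|^2+\|\bar G\|^2\le CpA.\tag{6}$$

#### 5.3.1 Geometry of the Wrong Bits

**Lemma 5.1.** *With high probability, the following hold with universal constants.*

(a) *For every unit $w$, we have $\|\bar G_{T(w)}\|^2\le C(m(w)+p)$ and $c\,h(w)\le\|v(w)\|\le C\,h(w)$.*

(b) *Let $\mathcal T_r=\{T(w):m(w)\le r\}$. Then $|\mathcal T_p|\le e^{Ck}$. For $r\ge p$ and $0<\delta<1$, the family $\mathcal T_r$ has a net of radius $\delta^2r$ in the metric $|T\triangle T'|$ with at most $(C/\delta)^{4p}$ members.*

*Proof.* Put $b_j=q_j(w^\star)\bar g_j$ and $t_j=b_j^\top w^\star>0$. Relabel the rows so that $t_1\le\dots\le t_N$. Then

$$b_j=t_jw^\star+\nu_j\zeta_j,\qquad \nu_j=\sqrt{1-t_j^2/p}.$$

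The $\zeta_j$ are i.i.d. uniform on the sphere of radius $\sqrt p$ in $(w^\star)^\perp$, and are independent of $(t_j)$. Let $Z$ have rows $\zeta_j^\top$.

Write $w=\cos\theta\,w^\star+\sin\theta\,u$, with $\theta\in[0,\pi]$ and $u\perp w^\star$ a unit vector. The set $T=T(w)$ contains every $j$ with $b_j^\top w<0$, and each $j\in T$ has $b_j^\top w\le0$. Since $v=-\sum_{j\in T}b_j$,

$$v^\top w\ge0,\qquad v^\top w^\star=-\sum_{j\in T}t_j\le0.\tag{7}$$

Before sorting, and for large $p$, the density of $t_j$ is at most $1$ everywhere and at least $1/3$ on $[0,1]$. A union bound and a Chernoff bound give, for the sorted values,

$$\mathbb P\Big(t_j<\frac j{8N}\Big)\le(e/8)^j,\qquad \mathbb P\Big(t_j>\frac{6j}N\Big)\le e^{-j/4}\quad(\text{the latter for }6j\le N).\tag{8}$$

Also, $\mathbb P(\zeta_j^\top u<-1)\ge0.15$ for large $p$. We sum the failure probabilities in (8), (T2) and (T4) over $j$ and $J$. For a universal $C_1\ge1$, the following events hold with high probability.

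- **(E1)** $t_j\ge j/(8N)$ for $p\le j\le N$, and $t_j\le6j/N$ for $p\le j\le N/6$.
- **(E2)** $\|Z_{\{1,\dots,J\}}\|^2\le C(J+p)$ for all $J\le N$.
- **(E3)** For $C_1p\le J\le N$ and all unit $u\perp w^\star$, at least $J/10$ indices $j\le J$ have $\zeta_j^\top u<-1$.

*Step 1: few wrong bits force a small angle.* We claim that

$$N\theta\le C(m+p).\tag{9}$$

Let $J=\lfloor N\theta/24\rfloor\le N/6$. The claim is immediate if $J<C_1p$. Otherwise, (E1) gives $t_j\le\theta/4$, and hence $\nu_j\ge1/2$, for all $j\le J$. Each index supplied by (E3) satisfies

$$b_j^\top w\le t_j\cos\theta-\tfrac12\sin\theta<0.$$

For $\theta\le\pi/2$ the last inequality follows from $\sin\theta\ge2\theta/\pi$, and for $\theta>\pi/2$ it follows from $\cos\theta<0$. Thus $m\ge J/10$, which proves (9).

*Step 2: wrong bits have small indices.* Call a set $T$ of positive integers *$K$-localized* if

$$|T\cap(J,\infty)|\le K^2/J\quad\text{for every real }J>0.$$

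Such a set has at most $2K$ elements. Put $K_0=N\theta+p$. If $\theta\ge\pi/3$, then $K_0\ge N$ and every subset of $\{1,\dots,N\}$ is $K_0$-localized.

If $\theta<\pi/3$, each $j\in T$ satisfies

$$t_j\le\tan\theta\,|\zeta_j^\top u|\le2\theta\,|\zeta_j^\top u|.\tag{10}$$

For $J\ge K_0$, square (10) and sum over $T\cap(J,2J]$. By (E1) and (E2),

$$|T\cap(J,2J]|\,\Big(\frac J{8N}\Big)^2\le C\theta^2J.$$

Summing over dyadic blocks gives $|T\cap(J,\infty)|\le CK_0^2/J$. In particular $|T|\le CK_0$, which gives the same bound for $J<K_0$. Together with (9), this shows that for a universal integer $C_2$,

$$\text{every }T(w)\text{ is }C_2(m(w)+p)\text{-localized}.\tag{11}$$

*Step 3: localized sets are few.* Let $T$ be $K$-localized with $l\ge1$ elements. Its $i$-th largest element is at most $K^2/i$, so $\sum_{j\in T}\sqrt j\le2K\sqrt l$. With $s=\sqrt l/K$, the number of such sets is at most

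$$\frac{e^{2sK\sqrt l}}{l!}\Big(\sum_{j\ge1}e^{-s\sqrt j}\Big)^l\le e^{2l}\Big(\frac el\Big)^l\Big(\frac{2K^2}l\Big)^l\le\Big(\frac{7K}l\Big)^{2l}.\tag{12}$$

The last expression is at most $e^{6K}$. There are therefore at most $e^{8K}$ $K$-localized sets in total, however large $N$ is.

*Step 4: upper bounds.* Apply (T2) with $\tau=9K$ to every $K$-localized set of rows, for every integer $K\ge p$. With high probability, all of them satisfy $\|Z_T\|^2\le CK$.

If $\theta<\pi/3$, then (10) and (11) give

$$\|\bar G_T\|\le\Big(\sum_{j\in T}t_j^2\Big)^{1/2}+\|Z_T\|\le(\sqrt3+1)\|Z_T\|\le C\sqrt{m+p}.$$

If $\theta\ge\pi/3$, the bound $\|\bar G_T\|\le C\sqrt{m+p}$ follows from (6) and (9). In both cases $\|v\|\le\|\bar G_T\|\sqrt m\le Ch$.

*Step 5: the lower bound.* Fix a set $T$ and condition on $(t_j)$. The function $\|\sum_{j\in T}\nu_j\zeta_j\|$ is Lipschitz with constant $L=(\sum_{j\in T}\nu_j^2)^{1/2}$ and has second moment $pL^2$. By (T3), it is at least $\sqrt p\,L/2$ except with probability $2e^{-c_2p}$, where $c_2>0$ is universal.

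By (12), there is a universal $c_1\in(0,1)$ such that at most $e^{c_2p/2}$ sets of size at most $c_1p$ are $2C_2p$-localized. A union bound and (11) show that, with high probability, every $w$ with $m\le c_1p$ satisfies

$$\|v\|^2=\Big(\sum_{j\in T}t_j\Big)^2+\Big\|\sum_{j\in T}\nu_j\zeta_j\Big\|^2\ge\sum_{j\in T}\Big(t_j^2+\frac{p-t_j^2}4\Big)\ge\frac{mp}4\ge\frac{h^2}8.$$

Now suppose $m>c_1p$. By (8), with high probability $t_j\ge j/(8N)$ for all $j\ge c_1p/2$. At least $m/2$ elements of $T$ exceed $m/2$, so (7) gives

$$\theta\|v\|\ge v^\top(w-w^\star)\ge\sum_{j\in T}t_j\ge\frac{m^2}{32N}.$$

By (9), $\|v\|\ge cm^2/(m+p)\ge ch$. This completes (a).

*Step 6: entropy.* By (11) and Step 3, $|\mathcal T_p|\le\min\{2^N,e^{Cp}\}\le e^{Ck}$.

Almost surely, the rows orthogonal to any unit vector are linearly independent. Each code is therefore also attained at a point with no ties. Thus the sets $T(w)$ are cut out of $\{b_j\}$ by homogeneous open halfspaces, and they form a class of VC dimension at most $p$.

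For $r\ge p$, put $J=\lceil16C_2^2r/\delta^2\rceil$. By (11), each member of $\mathcal T_r$ has at most $\delta^2r/4$ elements beyond $J$. A $\delta^2r$-separated subfamily remains $\delta^2r/2$-separated after restriction to $\{1,\dots,J\}$. By (T4), it has at most $(C/\delta)^{4p}$ members. A maximal such subfamily is the required net. □

#### 5.3.2 Uniform Linearization of the Surrogate

Define

$$F_w(x)=a(w)^\top q(x),\qquad \omega_i(w)=\frac{d(z_i(w),z_i^\star)}{\sqrt{1-(w^\top x_i)^2}}.$$

Since $z_i(w)-z_i^\star=2F_w(x_i)/N$, equation (2) becomes

$$\widehat\nabla\mathcal L(w)=\frac{2\kappa}{N^2}\Pi_w^\perp H(w),\qquad H(w)=\frac1n\sum_{i=1}^n\omega_i(w)F_w(x_i)\,G^\top q(x_i).\tag{13}$$

**Lemma 5.2.** *For each $\eta_0>0$ there is $C_0=C_0(\eta_0,\varepsilon,\varphi)$ with the following property. If $n\ge C_0(k+\log\log(eN))$, then with high probability*

$$\|H(w)-d_0Mv(w)\|\le\eta_0A\,h(w)\qquad\text{for all }w\in\mathcal W_\varepsilon,$$

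*where $M$ is defined in (4).*

*Proof.* Fix a small $\eta\in(0,1)$. The constants $C$ below do not depend on $\eta$. In the first two steps we condition on an embedding satisfying (6) and Lemma 5.1. Let $P$ be the uniform measure on the sphere.

*Step 1: sampling error.* The code of a uniform point has the same law as the code of a standard Gaussian vector. For $b\in\mathbb R^N$ supported on a set $T$, apply (T1) with all exponents equal to $\alpha_T=\|\bar G_T\|^2/p$. This gives

$$Pe^{b^\top q(x)}\le\prod_{j\in T}\cosh(\alpha_Tb_j)^{1/\alpha_T}\le e^{\alpha_T\|b\|^2/2}.$$

Consequently,

$$\|b^\top q(x)\|_{\psi_2}\le C\|\bar G_T\|\,\|b\|/\sqrt p.\tag{14}$$

For $y$ in the row space of $G$, which has dimension $k$, put $U_y(x)=y^\top G^\top q(x)$. By (14), (6) and Lemma 5.1(a),

$$\|U_y\|_{\psi_2}\le CA\sqrt p\,\|y\|,\qquad\|F_w\|_{\psi_2}\le Ch(w)/\sqrt p.$$

If $r\ge p$ and $m(w),m(w')\le r$, the same argument gives

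$$\|F_w-F_{w'}\|_{\psi_2}\le C\sqrt{r\,|T(w)\triangle T(w')|/p}.$$

Let $\mathcal F$ be the union of the following classes:

- the functions $U_y/(A\sqrt p)$ with $\|y\|\le1$;
- the functions $\sqrt p\,F_w/h(w)$ with $1\le m(w)\le p$;
- for each $r\in\{2p,4p,\dots\}$, the functions $\sqrt p\,F_w/r$ with $r/2<m(w)\le r$.

Classes of the third kind occur only if $N>p$, in which case $k=p$. At most $\log_2(2N)$ of them are nonempty, and in each $r$ is comparable to $h(w)$.

Thus $\mathcal F$ has bounded $\psi_2$-radius. By Lemma 5.1(b) and the volumetric bound for a $k$-dimensional ball, its covering number at radius $\delta<1$ is at most $(C/\delta)^D$, where

$$D=C\big(k+\log\log(eN)\big).$$

Assume $n\ge D$. Apply (T5) with $\tau=D$ to the sums and differences of members of $\mathcal F$, and polarize. With high probability, for all unit $w$ and all $\|y\|\le1$,

$$|(P_n-P)F_wU_y|\le C\sqrt{D/n}\,Ah,\qquad P_nF_w^2\le Ch^2/p,\qquad P_nU_y^2\le CA^2p.\tag{15}$$

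*Step 2: removing the weights.* On $\mathcal W_\varepsilon$ we have $|\omega_i|\le\sup|d|/\sqrt\varepsilon$. Choose $\xi>0$ so that $|\omega_i-d_0|\le\eta$ whenever $|z_i(w)-z_i^\star|$, $|z_i^\star|$ and $|w^\top x_i|$ are all at most $\xi$.

Each of these three sequences has mean square at most $C/k$, uniformly in $w$. For the first, use (15) and $h^2\le N(N+p)$. For the second, use the same bounds with $z_i^\star=-F_{-w^\star}(x_i)/N$. For the third, (T2) gives $\|X\|^2/n\le C(1/p+1/n)$ with high probability. Hence, for large $k$, the set

$$I(w)=\{i:|\omega_i(w)-d_0|>\eta\}$$

has at most $Cn/(k\xi^2)\le\eta n$ elements.

The vectors $G^\top q(x_i)/(A\sqrt p)$ are i.i.d., lie in a $k$-dimensional space, and have bounded sub-Gaussian norm. Apply (T2) to each of the at most $(e/\eta)^{\eta n}$ index sets $I$ of size at most $\eta n$. With high probability, all of them satisfy

$$\sup_{\|y\|\le1}\sum_{i\in I}U_y(x_i)^2\le CA^2p\,\big(k+\eta n\log(e/\eta)\big).$$

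Split the sum defining $H(w)$ into $I(w)$ and its complement. Cauchy–Schwarz and (15) give

$$|y^\top H(w)-d_0P_nF_wU_y|\le C\sqrt{k/n+\eta\log(e/\eta)}\;Ah.\tag{16}$$

*Step 3: the population term.* Put $\Gamma=\bar G\bar G^\top/p$. The Grothendieck identity gives

$$PF_wU_y=y^\top G^\top\Sigma a,\qquad \Sigma=P\,q(x)q(x)^\top=\kappa^2\,\mathtt{arcsin}(\Gamma),$$

where the arcsine is entrywise. Write

$$\Sigma=\kappa^2\Gamma+R,\qquad R=(1-\kappa^2)I+E.$$

The Taylor coefficients of the arcsine are nonnegative, so the Schur product theorem gives $0\preceq R\preceq\Sigma$. The matrix $E$ has zero diagonal, and $|E_{jl}|\le|\Gamma_{jl}|^3$.

We use the following consequence of Bernstein's inequality twice, with the rows in their original order. Take at most $N$ i.i.d. nonnegative variables with bounded $\psi_1$-norm and with mean tending to zero as $p\to\infty$. For large $p$, their sum is at most $\eta^2(N+p)$ except with probability $e^{-c_\eta(N+p)}$.

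First, given $g_j$, apply this to the variables $p|\Gamma_{jl}|^3$, $l\ne j$. They are dominated by $p\Gamma_{jl}^2$ and have mean $O(p^{-1/2})$. A union bound over $j$ controls all absolute row sums of $E$, so $\|E\|\le\eta A$ with high probability.

Second, let $\Delta_j=\big|\|g_j\|-\sqrt p\big|$, which has bounded $\psi_2$-norm. Apply the bound to $\Delta_j^2\mathbf 1\{\Delta_j>\eta\sqrt p\}$. The rows of $G-\bar G$ with $\Delta_j>\eta\sqrt p$ then have total Frobenius norm at most $\eta\sqrt{pA}$. The remaining rows form a matrix of norm at most $\eta\|\bar G\|$. Thus, with high probability,

$$\|G-\bar G\|\le C\eta\sqrt{pA}.\tag{17}$$

We now bound $Ea$ in two ways. Since $\|a\|=\sqrt m\le h/\sqrt p$, we have $\|Ea\|\le\eta Ah/\sqrt p$. We also have $\|Ea\|\le\|Ra\|+\|a\|$, where

$$\|Ra\|^2\le\|R\|\,a^\top\Sigma a=\|R\|\,PF_w^2\le C(1+\eta A)h^2/p.$$

Use the first bound when $\eta A\le1$ and the second otherwise. In both cases $\|Ea\|\le C\sqrt{\eta A}\,h/\sqrt p$.

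Finally,

$$G^\top\Sigma a-Mv=\frac{\kappa^2}pG^\top(\bar G-G)v+(1-\kappa^2)(G-\bar G)^\top a+G^\top Ea.$$

By (6), (17) and Lemma 5.1(a), the first two terms have norm at most $C\eta Ah$. The third has norm at most $C\sqrt\eta\,Ah$.

Both $H(w)$ and $G^\top\Sigma a$ lie in the row space of $G$. Taking the supremum over $y$ in (15) and (16) therefore yields

$$\|H(w)-d_0Mv\|\le C\Big(\sqrt{D/n}+\sqrt{\eta\log(e/\eta)}\Big)Ah.$$

Choose $\eta$ small and then $C_0$ large. □

#### 5.3.3 Rotation of the Teacher

**Lemma 5.3.** *There is a universal $\vartheta_0<\pi/6$ such that, with high probability, $cI\preceq M/A\preceq CI$ and the angle $\vartheta$ between $M^{-1}w^\star$ and $w^\star$ is at most $\vartheta_0$.*

*Proof.* The upper spectral bound follows from (6). If $N\le16p$, the lower bound follows from $M\succeq(1-\kappa^2)I$. If $N>16p$, it follows from $\sigma_{\min}(G)\ge\sqrt N/2$, which holds with high probability by (T2).

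Put $\lambda=\pi/2-1$, so that $M=\kappa^2(G^\top G/p+\lambda I)$. Choose coordinates with $w^\star=e_1$. Write $G=[g,\,G_0]$ and $W=G_0^\top G_0/p$. The solution of $My=e_1$ has $y_1>0$, and the last $p-1$ equations give

$$\tan\vartheta=\frac1p\|(W+\lambda I)^{-1}G_0^\top g\|.$$

Given $G_0$, this is a $(4\lambda p)^{-1/2}$-Lipschitz function of $g$, with second moment

$$\Theta^2=\frac1p\operatorname{tr}\big[W(W+\lambda I)^{-2}\big].$$

The function $s\mapsto s/(s^2+\lambda)$ is $1/\lambda$-Lipschitz, and the vector of singular values is $1$-Lipschitz for the Frobenius norm. Hence $\Theta$ is a $1/(\lambda p)$-Lipschitz function of $G_0$. Since $\tan^2(\pi/6)=1/3$, two applications of (T3) reduce the lemma to

$$\limsup_{p\to\infty}\ \sup_N\ \mathbb E\Theta^2<\frac13.\tag{18}$$

Pass to a subsequence along which $N/p\to\rho\in[0,\infty]$. The function $t/(t+\lambda)^2$ is bounded and vanishes at $0$ and at $\infty$. If $\rho=0$, then $\mathbb E\Theta^2\to0$ because $\operatorname{rank}W\le N$. If $\rho=\infty$, the same conclusion follows from (T2).

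Otherwise, by Marchenko and Pastur (1967), the spectral distribution of $W$ converges to a law $\mu_\rho$ whose transform $s(\lambda)=\int(t+\lambda)^{-1}d\mu_\rho(t)$ satisfies

$$\frac1s=\lambda+\frac\rho{1+s}.$$

Put $\chi=\rho s^2/(1+s)^2$. Differentiating in $\lambda$ gives $-s'=s^2/(1-\chi)$. Since $\lambda s=1-\rho s/(1+s)$,

$$\lim\mathbb E\Theta^2=(\lambda s)'=\frac{-\rho s'}{(1+s)^2}=\frac\chi{1-\chi}.$$

Eliminating $\rho$ and using the arithmetic–geometric mean inequality, we obtain

$$\chi=\frac{s(1-\lambda s)}{1+s}=1+2\lambda-\lambda(1+s)-\frac{1+\lambda}{1+s}\le\pi-1-\sqrt{\pi(\pi-2)}<0.248.$$

Thus $\chi/(1-\chi)<0.33$ for every $\rho$, which proves (18). □

#### 5.3.4 Completing the Proof

By Lemmas 5.1 and 5.3, $\|Mv\|\le CAh$. It suffices to prove, on the relevant cap, that

$$\|\Pi_w^\perp Mv\|\ge c_3Ah\tag{19}$$

for some $c_3=c_3(\varepsilon)>0$. Indeed, (13) and Lemma 5.2 with $\eta_0=d_0c_3/2$ then give both inequalities in (3). Put $M_1=M/A$.

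**The $60^\circ$ Cap.** Suppose $w^\top w^\star\ge1/2$. By Lemma 5.3, the angle between $w$ and $M_1^{-1}w^\star$ is at most $\pi/3+\vartheta_0<\pi/2$. Therefore

$$w^\top M_1^{-1}w^\star\ge c,\qquad w^\top M_1^{-1}w\ge c.$$

Write $M_1v=\mu w+y$ with $y=\Pi_w^\perp M_1v$, so that $v=\mu M_1^{-1}w+M_1^{-1}y$. We use the two signs in (7):

- If $\mu<0$, then $0\le v^\top w\le-c|\mu|+C\|y\|$.
- If $\mu\ge0$, then $0\ge v^\top w^\star\ge c\mu-C\|y\|$.

In both cases $|\mu|\le C\|y\|$, and hence $\|v\|\le C\|y\|$. The lower bound in Lemma 5.1(a) now gives (19).

**Wide Embeddings.** It remains to treat $-1+\varepsilon\le w^\top w^\star<1/2$. Here $\|\Pi_w^\perp w^\star\|\ge\sqrt\varepsilon$.

Fix $\eta\in(0,1)$ and let $N/p$ be sufficiently large in terms of $\eta$. By (T2) and (T6), with high probability,

$$\|M_1-\kappa^2I\|\le\eta,\qquad \big|N^{-1}\|Gx\|_1-\kappa\big|\le\eta\quad\text{for all unit }x.$$

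For every unit $x$, the vector $G^\top q(x)/N$ then has norm at most $\kappa+\eta$, and its inner product with $x$ is at least $\kappa-\eta$. It is therefore within $C\sqrt\eta$ of $\kappa x$. Apply this at $w$ and at $w^\star$, and use (17) to replace $G$ by $\bar G$. We obtain

$$\Big\|M_1v-\frac{\kappa^3N}2(w-w^\star)\Big\|\le C\sqrt\eta\,N.$$

Taking $\eta$ to be a small multiple of $\varepsilon$ gives $\|\Pi_w^\perp M_1v\|\ge c\sqrt\varepsilon\,N$. Since $h\le2N$, this proves (19) and the theorem. □

### 5.4 Proof of Proposition 3.1

By rotational invariance, we may draw $w^\star$ from the uniform measure $P$, independently of $(G,X)$. It lies outside $\mathcal W_\varepsilon$ with probability at most $2ne^{-p/8}$.

Given $(G,X)$, let $\mathcal Y$ be the set of teachers in $\mathcal W_\varepsilon$ for which $\mathcal E$ holds. Using a $1/2$-net, partition the sphere into at most $5^p$ pieces of Euclidean diameter at most $1$. Two points in one piece have inner product at least $1/2$.

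Suppose two members of $\mathcal Y$ lie in the same piece and have the same $n$ scores. Each is stationary when the other is the teacher, so they have the same code. Each score takes at most $N+1$ values. Hence $\mathcal Y$ is covered by at most $Q=5^p(N+1)^n$ cells, where a cell is a level set of $q$. By Cauchy–Schwarz,

$$P(\mathcal Y)^2\le Q\sum_{\text{cells }\mathcal C}P(\mathcal C)^2.$$

The expectation of the sum is the probability that two independent uniform points share a code. Their angle has density at most $\sqrt p\,\theta^{p-2}$. Given the angle, they share a code with probability $(1-\theta/\pi)^N$. The expectation is therefore at most

$$\sqrt p\int_0^\infty\theta^{p-2}e^{-N\theta/\pi}\,d\theta=\sqrt p\,(p-2)!\,(\pi/N)^{p-1}\le(\pi p/N)^{p-1}.$$

Jensen's inequality now bounds $\mathbb E\,P(\mathcal Y)$ as claimed. □

### 5.5 Proof of Proposition 3.2

Since $N$ is fixed, $GG^\top/p\to I_N$ in probability. The row space of $G$ is a uniformly random $N$-dimensional subspace, and $\log n=o(p)$. The projections of $w^\star,x_1,\dots,x_n$ onto it therefore tend to zero uniformly, in probability.

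Put $q^\star=q(w^\star)$ and define

$$\mathcal D=\{b\in\mathbb R^N:\|b+q^\star\|_\infty\le1/2\},\qquad w(b)=\frac{G^\top b}{\|G^\top b\|}.$$

With probability tending to one, every $b\in\mathcal D$ satisfies $w(b)\in\mathcal W_{1/2}$ and

$$q(w(b))=\mathtt{sign}(GG^\top b)=-q^\star.$$

In particular, $z_i(w(b))=-z_i^\star$.

Given $G$, the codes $q(x_i)$ are i.i.d. Their law tends to the uniform law on $\{\pm1\}^N$, because $GG^\top/p\to I_N$. Let $s$ be uniform on this cube and put $z=s^\top q^\star/N$. The products $q_j^\star s_j$ are exchangeable, so

$$\mathbb E_s[\varphi(-z,z)\,s]=-\mu q^\star,\qquad\mu=-\mathbb E_s[z\,\varphi(-z,z)].$$

Assumption 2.1 gives $\mu>0$. Consider the continuous map

$$\Psi(b)=\frac1{\mu n}\sum_{i=1}^n\frac{\varphi(-z_i^\star,z_i^\star)}{\sqrt{1-(w(b)^\top x_i)^2}}\,q(x_i),\qquad b\in\mathcal D.$$

The numerators take finitely many values, and the denominators tend to one uniformly. By the law of large numbers, $\sup_{b\in\mathcal D}\|\Psi(b)+q^\star\|_\infty\to0$ in probability. With probability tending to one, $\Psi$ therefore maps the cube $\mathcal D$ into itself, and Brouwer's theorem supplies a point $b=\Psi(b)$. At $w=w(b)$,

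$$\widehat\nabla\mathcal L(w)=\frac{\kappa\mu}N\,\Pi_w^\perp G^\top b=0.$$

This student has $m(w)=N$. It lies in the row space of $G$, so $|w^\top w^\star|=o(1)$. □
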